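# When Do State Occupancies Reveal the Expert's Actions? Sharp Thresholds for State-Occupancy Matching

Claude

*Autonomous unpublished manuscript*

## Abstract

State-occupancy matching methods such as SMODICE imitate an expert from the distribution of the states it visits, discarding both the actions and the order of the visits. We ask when this distribution still determines the expert's actions, and find a threshold in the number of actions. In a large uniformly random MDP with at most **three** actions, the optimal policy is with high probability the only policy with its state occupancy, and it can be recovered stably. With **four** or more actions, another policy has exactly the same state occupancy and loses a constant amount of reward per step. We trace the threshold to the angle sum of a polygon, and give exact finite-size formulas that hold for arbitrary action geometries. Finally, we show that an imitator can exactly match a deterministic expert with independent random dynamics if and only if it has at least **eight** actions.

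## 1. Introduction

Imitation from observations aims to learn a policy from demonstrations that carry no action labels. Ma et al. (2022) approach it through the objective

$$\min_\pi \mathrm{D_{KL}}\big(d^\pi(s)\,\|\,d^E(s)\big), \tag{1}$$

where $d^\pi(s)$ and $d^E(s)$ are the state occupancies of the imitator and the expert. Their algorithm, SMODICE, is motivated by two intuitions. First, matching the expert's states should force the imitator to find the right actions. Second, the same objective should apply when the expert has different dynamics.

In this work, we ask when each intuition holds exactly. Counting equations does not settle the matter. With $n$ states and $k$ actions, a policy has $n(k-1)$ free parameters and a state occupancy has $n-1$. This suggests that actions are never determined and that a mismatched expert can always be matched. Both conclusions are wrong, because action probabilities must be nonnegative.

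A deterministic expert sits at a corner of the policy space, so deviations from it fill only a cone. We show that excluding the deviations at one state uses up, on average, at least $3/2-2/k$ equations, with equality when $k\le3$. This number is $5/6$ for three actions, whatever the shape of the triangle formed by their effects, and it is at least $1$ for four. The state occupancy supplies one equation per state.

In summary, our contributions are: (i) exact formulas for the probability that an expert is determined by its state occupancy, one of them distribution-free (Theorems 2 and 3), (ii) a sharp threshold between three and four actions for the optimal policy of a uniformly random MDP, with stable recovery below it and failure of SMODICE above it (Theorem 4), and (iii) a sharp threshold between seven and eight actions for matching a mismatched expert (Theorem 5).

**Pedagogical examples.** In a gridworld, let two diagonally adjacent cells $u,v$ have common neighbors $x,y$. If the expert moves $u\to x$ and $v\to y$, an imitator can divert equal small amounts of flow along $u\to y$ and $v\to x$. No state occupancy changes, although each individual transition reveals its action. In a generic MDP there are no such local swaps, and any ambiguity involves many states at once. With three states and three actions, for instance, the experts determined by their occupancy correspond to the vertices of a sum of three triangles in the plane. Generically, 9 of the 27 experts qualify.

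## 2. Preliminaries

**Markov decision processes.** We consider MDPs with $n\ge3$ states, $k\ge2$ actions, discount $\gamma\in(0,1)$, and an initial distribution $\mu_0$ of full support. We call $T_{sa}=T(\cdot\mid s,a)\in\mathbb R^n$ a *row*. Differences of rows lie in $H=\{v\in\mathbb R^n:\sum_sv_s=0\}$. Policies are stationary and may be stochastic. The state occupancy of $\pi$ is the unique solution of

$$d^\pi=(1-\gamma)\mu_0+\gamma\sum_{s,a}d^\pi(s)\pi(a\mid s)\,T_{sa}. \tag{2}$$

We say that $\pi$ *matches* the expert if $d^\pi=d^E$. When both have the same dynamics, (2) shows that this is equivalent to

$$\sum_{s,a}d^E(s)\big(\pi(a\mid s)-\pi^E(a\mid s)\big)T_{sa}=0. \tag{3}$$

**Definition 1 (Identifiability).** A deterministic expert $\pi^E$ is *identifiable* if no other policy matches it.

We measure disagreement by $\mathrm{err}(\pi)=\Pr_{s\sim d^\pi,\,a\sim\pi}[a\neq\pi^E(s)]$. Given a reward $r(s,a)$, we write $J(\pi)=\mathbb E_{s\sim d^\pi,\,a\sim\pi}[r(s,a)]$.

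**SMODICE.** Let the offline distribution $d^O(s,a)$ have full support, with behavior policy $\pi_b(a\mid s)=d^O(s,a)/d^O(s)$. By the chain rule, the KL objective of SMODICE is the case $\alpha=1$ of

$$\mathrm{D_{KL}}(d^\pi\|d^E)+\alpha\,\Omega(\pi),\qquad \Omega(\pi)=\mathbb E_{s\sim d^\pi}\,\mathrm{D_{KL}}\big(\pi(\cdot\mid s)\|\pi_b(\cdot\mid s)\big). \tag{4}$$

Let $\pi_\alpha$ be a minimizer. To separate regularization bias from missing information, we consider *SMODICE limits*, the limit points of $\pi_\alpha$ as $\alpha\downarrow0$.

## 3. Identifying Actions from State Occupancies

In this section, we first characterize identifiability (Section 3.1). Then, we compute its probability exactly in two models (Sections 3.2–3.3). Finally, we treat optimal experts in uniformly random MDPs (Section 3.4). All proofs are in Appendix A.

### 3.1. A Dual Criterion

Our starting point is an elementary consequence of linear programming duality. The equivalence of (ii) and (iii) is essentially due to Ng & Russell (2000).

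**Theorem 1.** *For a deterministic expert, the following are equivalent:*

*(i) $\pi^E$ is identifiable;*

*(ii) some $V\in H$ satisfies $\langle T_{s\pi^E(s)}-T_{sa},V\rangle>0$ for all $s$ and all $a\ne\pi^E(s)$;*

*(iii) $\pi^E$ is the unique optimal policy for some state-only reward;*

*(iv) $\pi^E$ is a SMODICE limit.*

Thus identifiability does not depend on $\gamma$ or $\mu_0$. It is also unchanged by translating or positively rescaling any *action polytope* $P_s=\mathrm{conv}\{T_{sa}\}_a$.

### 3.2. A Distribution-Free Formula

Suppose that the $k$ rows at each state are the distinct vertices of $P_s$. The MDP is in *general position* if, for every choice of nonempty faces $F_s\subseteq P_s$,

$$\dim\Big(\sum_sF_s\Big)=\min\Big(n-1,\ \sum_s\dim F_s\Big).$$

To *reflect* a state, replace each of its rows by the average of its other $k-1$ rows. The result is again an MDP, in which $P_s$ has become a translated and rescaled copy of $-P_s$.

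**Theorem 2.** *Take any MDP in general position with $\dim P_s\le2$ for all $s$. Reflect each state independently with probability $1/2$, and draw an independent, uniformly random deterministic expert. The expert is identifiable with probability*

$$p(n,k)=\Pr\big[\mathrm{Bin}(n-1,\tfrac12)+\mathrm{Bin}(n,1-\tfrac2k)\le n-2\big], \tag{5}$$

*where the two binomials are independent.*

For $k\le3$, Lebesgue-almost every MDP satisfies the hypotheses. Evaluating (5), with Hoeffding's inequality for the tails, gives the following.

| Actions | Probability of identifiability |
|---|---|
| $k=2$ | $1-2^{1-n}$ |
| $k=3$ | at least $1-e^{-(n-3)^2/(36n)}$ |
| $k=4$ | less than $1/2$, and tending to $1/2$ |
| $k\ge5$ | at most $e^{-n/100}$ |

For $k=2$, reflection merely swaps the two actions. Hence every two-action MDP in general position has exactly two experts that are not identifiable.

### 3.3. Arbitrary Action Geometries

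Next, we allow action polytopes of any dimension and orient them at random. For each state, fix a polytope $Q_s$ with $k$ vertices $u_{sa}$, and set

$$T_{sa}=c_s+\theta_sG_su_{sa}. \tag{6}$$

Here the $G_s$ are independent standard Gaussian linear maps into $H$, each $c_s$ is a positive probability vector, and $\theta_s>0$ is any scale, possibly depending on $G_s$, that keeps the rows nonnegative.

Let $D_s$ be independent nonnegative integer random variables such that $k\Pr[D_s\le j]$ is the expected number of vertices of a Gaussian projection of $Q_s$ to $\mathbb R^{j+1}$.

**Theorem 3.** *In model (6), an independent, uniformly random deterministic expert is identifiable with probability*

$$\Pr\Big[\mathrm{Bin}(n-1,\tfrac12)+\sum_sD_s\le n-2\Big]\le p(n,k),$$

*where all summands are independent. Equality holds if every $Q_s$ has dimension at most two. If every $Q_s$ is the same fixed tetrahedron, the probability is $e^{-\Omega(n)}$.*

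So no choice of shapes makes three actions fail, and none makes four succeed with probability $1/2$.

**Intuition.** The *statistical dimension* of a convex cone $C$ is $\delta(C)=\mathbb E\|\mathrm{proj}_C(h)\|^2$, for a standard Gaussian $h$. It measures how many random equations are needed to exclude $C$ (Amelunxen et al., 2014). A planar cone of angle $\theta$ has $\delta=1/2+\theta/\pi$, and the angles of any convex $k$-gon average $(1-2/k)\pi$. This gives $3/2-2/k$.

We will need the cone $C_k=\{x\in\mathbb R^k:\sum_ax_a=0,\ x_a\ge0\text{ for }a\ne1\}$ of deviations from action 1. The proof of Theorem 3 shows that

$$\delta(C_2)=\tfrac12,\qquad\delta(C_3)=\tfrac56,\qquad\delta(C_k)>1\quad(k\ge4). \tag{7}$$

### 3.4. Optimal Experts in Uniformly Random MDPs

A *uniformly random MDP* has independent rows uniform on the probability simplex, independent rewards $r(s,a)$ uniform on $[0,1]$, and uniform $\mu_0$. The exact formulas do not apply here: for $k\ge3$ the model lacks reflection symmetry, and an optimal expert depends on the dynamics. Nevertheless, the threshold is the same.

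From now on, $k$ is fixed, $n\to\infty$, and $\gamma\in[1/2,1)$ may depend on $n$. We write "w.h.p." for "with probability tending to one". Constants $c,C>0$ depend only on $k$.

**Theorem 4.** *Let $\pi^E$ be a deterministic optimal policy of a uniformly random MDP. The following hold w.h.p.*

*(a) If $k\le3$, then $\pi^E$ is identifiable. Moreover, every policy satisfies*

$$\mathrm{err}(\pi)\le Cn\,\|d^\pi-d^E\|_2 .$$

*(b) If $k\ge4$, then $\pi^E$ is not identifiable. For uniform $\pi_b$, we have $\mathrm{err}(\pi_\alpha)\ge c$ for all $\alpha>0$, and every SMODICE limit $\pi$ satisfies*

$$d^\pi=d^E\qquad\text{and}\qquad J(\pi)\le J(\pi^E)-c .$$

Part (a) gives a horizon-free statistical guarantee when the dynamics are known. Given $N$ independent states from $d^E$, project their empirical distribution in $\ell_2$ onto the convex set of achievable state occupancies. Projection does not increase the distance to $d^E$, so the resulting policy has expected disagreement at most $Cn/\sqrt N$.

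The failure in part (b) comes from discarding the order of the states. The rows at each state are linearly independent, so the distribution of pairs $(s,s')$ determines the policy for every fixed $k$.

## 4. Imitation from Mismatched Experts

Next, we let the expert have different dynamics. The question is now whether a matching policy exists at all.

**Problem setting.** The imitator acts in a uniformly random MDP. The expert follows a fixed deterministic policy in an independent one with the same states and discount. Thus its transition matrix consists of $n$ further independent uniform rows.

**Intuition.** At no state can the imitator reproduce the expert's row, so its errors must cancel across states. Let $M_k$ be the expected maximum of $k$ independent standard Gaussians. Choosing the best of $k$ actions gains $M_k$ in a given direction, while the difference of two independent rows contributes noise $\sqrt2$. The tabulated values (Harter, 1961) are

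$$M_7\approx1.35218<\sqrt2<M_8\approx1.42360. \tag{8}$$

Randomizing over actions reduces the noise. We show that it does not reduce it enough to make seven actions suffice.

**Theorem 5.** *If $k\ge8$, then w.h.p. some policy of the imitator has exactly the expert's state occupancy. If $k\le7$, then w.h.p. none does.*

Theorem 5 also applies within a single uniformly random MDP, by comparing a fixed deterministic expert with the $k-1$ actions it does not use. W.h.p., there is a matching policy that *never* takes the expert's action if and only if $k\ge9$.

## 5. Related Work

**Imitation from observations.** SMODICE (Ma et al., 2022) and PW-DICE (Yan et al., 2024) match state occupancies, whereas LobsDICE (Kim et al., 2022) matches pairs of consecutive states. Yang et al. (2019) relate the information lost by pair matching to inverse dynamics. That loss is zero in the setting of Theorem 4.

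For mismatched experts, the closest work is Viano et al. (2021), who give a rank condition for matching a state occupancy. That condition decides whether the linear flow equations are solvable, which in our model holds almost surely once $k\ge2$. Theorem 5 shows that requiring nonnegative probabilities moves the threshold to eight.

**Expressivity of rewards.** Ng & Russell (2000) characterize the state rewards that make a policy optimal, and Abel et al. (2021) exhibit tasks that Markov rewards cannot express. Harwood et al. (2026) fix a state reward and study the optimal policy under random dynamics. By Theorem 1, our formulas give the expected fraction of deterministic policies that *some* state reward singles out. We know of no earlier computation of this fraction or of either threshold.

**Random convex geometry.** Identifiable experts correspond to the vertices of the Minkowski sum $\sum_sP_s$. Geometrically, the case $k=2$ of Theorem 2 is the theorem of Wendel (1962) and Cover (1965), whose induction we extend. The case $k=3$ can also be deduced from Kabluchko et al. (2017, Theorem 2.1), by viewing a triangle as a bridge with three steps.

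Montúfar et al. (2022) determine the maximum number of vertices of a Minkowski sum. Their construction yields, for every fixed $k$, special MDPs in which almost all experts are identifiable. Some randomness assumption is therefore necessary.

Our methods draw on the phase transitions of Donoho & Tanner (2009) and Amelunxen et al. (2014), and on universality arguments of Chatterjee (2005), Korada & Montanari (2011), and Oymak & Tropp (2018). Because our entries are skewed and our expert depends on them, we prove the universality statements that we need.

## 6. Conclusion

We have shown that in random MDPs, state occupancies reveal a deterministic expert's actions up to three actions, and that eight actions suffice to reproduce the occupancy of an unrelated expert. Both thresholds are sharp. Our results are tabular and concern typical dynamics. They do not cover sparse, structured environments such as gridworlds, and they say nothing against state matching when the reward depends only on the state. Finding the thresholds for random MDPs with a bounded number of successors is a natural next step.

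## A. Proofs

### A.1. Technical Lemmas

These lemmas are used only for Theorems 4 and 5. Unmarked norms are Euclidean or operator norms. For random quantities, $o(\cdot)$ is meant in probability.

Write $T_{sa}=X_{sa}/\langle\mathbf 1,X_{sa}\rangle$, where the vectors $X_{sa}$ have independent $\mathrm{Exp}(1)$ entries. Let $Z$ and $W$ be the matrices with columns

$$Z_{sa}=X_{sa}-\mathbf 1,\qquad W_{sa}=nT_{sa}-\mathbf 1,$$

and let $\Pi$ be the orthogonal projection onto $H$. Then $W_{sa}=\Pi Z_{sa}/(1+\bar Z_{sa})$, where $\bar Z_{sa}$ is the mean of the column. These means are uniformly $o(1)$ by Bernstein's inequality. Together with the operator norm bound of Yin et al. (1988), this gives w.h.p.

$$\|Z\|,\|W\|\le C\sqrt n,\qquad\|W-\Pi Z\|=o(\sqrt n). \tag{9}$$

Call $x=(x_{sa})$ *balanced* if $\sum_ax_{sa}=0$ for every $s$. For such $x$, we have $Wx=n\sum_{s,a}x_{sa}T_{sa}$.

**Lemma 1 (Comparison).** *Fix $K$. Let $Y$ be a $p\times p'$ matrix, with $p,p'\le Kn$, whose entries are i.i.d. from a fixed law with mean 0, variance 1, and finite third absolute moment. Let $U\subseteq[-K,K]^p$ and $U'\subseteq[-K,K]^{p'}$ be nonempty and compact, and let $b\in[-K,K]^p$. For independent standard Gaussian vectors $g,h$,*

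$$\mathbb E\min_{u\in U}\max_{w\in U'}\Big[\frac{u^\top Yw}{\sqrt n}+\langle b,u\rangle\Big]\ge\mathbb E\min_{u\in U}\max_{w\in U'}\Big[\frac{\|u\|\langle g,w\rangle+\|w\|\langle h,u\rangle}{\sqrt n}+\langle b,u\rangle\Big]-o(n).$$

*Proof.* Let $B(u,w)$ denote the left bracket. Replace $U,U'$ by $1/n$-nets in $\ell_\infty$, of size $e^{O(n\log n)}$. This changes the left side by $O(\sqrt n)$. The smooth function

$$f(Y)=-\frac1\beta\log\sum_u\Big(\sum_we^{\beta B(u,w)}\Big)^{-1}$$

differs from the min–max over the nets by $O(n\log n/\beta)$. Since $B$ is affine in each entry of $Y$ with slope $O(n^{-1/2})$, the third derivative of $f$ in any one entry is $O(\beta^2n^{-3/2})$.

Replace the $O(n^2)$ entries one at a time by standard Gaussians. By Taylor's theorem, $\mathbb Ef$ changes by $O(\beta^2\sqrt n)$ in total. With $\beta=n^{1/6}$, all errors are $o(n)$, so we may assume that $Y$ is Gaussian.

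In that case, Gordon's (1985) min–max inequality is the stated inequality with no error term, but with $z\|u\|\|w\|/\sqrt n$ added to the left bracket, for an independent standard Gaussian $z$. Removing this term costs $O(\sqrt n)$. ∎

The min–max on the right has $L^2$ norm $O(n)$. We may therefore ignore events of vanishing probability when bounding its expectation up to $o(n)$.

**Lemma 2 (Leave-one-out).** *Let $\ell_i$ be at most $n$ independent, nonnegative, continuous random functions on a compact subset of a Euclidean space, with $\sup_{i,u}\mathbb E\ell_i(u)^4=O(1)$. If a measurable minimizer $\hat u$ of $\sum_i\ell_i$ satisfies $\mathbb E\sum_i\ell_i(\hat u)=o(n)$, then $\mathbb E\sum_i\ell_i(\hat u)^2=o(n)$.*

*Proof.* Choose a minimizer $u^{(i)}$ of $\sum_{j\ne i}\ell_j$ that is independent of $\ell_i$. Comparing the two minimizations gives $\ell_i(\hat u)\le\ell_i(u^{(i)})$. Hence $\mathbb E\sum_i\ell_i(\hat u)^4=O(n)$. Hölder's inequality gives $\mathbb E\sum\ell_i^2\le(\mathbb E\sum\ell_i)^{2/3}(\mathbb E\sum\ell_i^4)^{1/3}=o(n)$. ∎

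In the next two lemmas, $I$ is a deterministic set of $n-o(n)$ states. The first uses standard net arguments (cf. Rudelson & Vershynin, 2008).

**Lemma 3 (Invertibility).** *There is a constant $\rho>0$ such that the following hold w.h.p.*

*(a) If $\|x\|_1\le\rho\sqrt n\|x\|$, then $\|\Pi Zx\|\ge c\sqrt n\|x\|$.*

*(b) If $k\ge3$, every $b\in H$ equals $Wx$ for a balanced $x$ supported on $I\times\{1,2,3\}$, with $\|x\|_\infty\le C\|b\|/n$.*

*Proof.* A linear combination of entries of $Z$ with a unit coefficient vector is log-concave with variance one. Its density is therefore at most one (Lovász & Vempala, 2007).

(a) Fix a unit vector $x$ and split the independent coordinates of $Zx$ into disjoint pairs. The two coordinates in a pair differ by more than $1/4$ with probability at least $1/2$, and $\Pi$ preserves these differences. Hence $\|\Pi Zx\|\ge c_1\sqrt n$ except with probability $e^{-c_2n}$.

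For a small constant $\theta$, the unit vectors with at most $\lceil\theta n\rceil$ nonzero entries have a $c_1/(4C)$-net of size at most $e^{c_2n/2}$. A unit vector with $\|x\|_1\le\rho\sqrt n$ is within $\rho/\sqrt\theta$ of its restriction to its $\lceil\theta n\rceil$ largest entries. A union bound and (9) prove the claim for small $\rho$.

(b) Let $S(V)=\sum_{s\in I}\sum_{a=2,3}|\langle V,Z_{sa}-Z_{s1}\rangle|$. Fix a unit $V$ and condition on the columns $Z_{s1}$. The $m=2|I|\ge3n/2$ inner products are then independent, with densities at most one. For $\eta<1/4$, the volume of an $\ell_1$ ball gives

$$\Pr[S(V)\le\eta n]\le(2\eta n)^m/m!\le(4\eta)^{3n/2}.$$

By (9), $S$ is $O(n)$-Lipschitz. For small $\eta$, a union bound over a net of size $(C/\eta)^n$ therefore gives $S(V)\ge\eta n\|V\|/2$ for all $V$.

By (9) again, on $H$ the same bound holds with $W$ in place of $Z$ and $\eta/4$ in place of $\eta/2$. That sum is the support function of the convex set

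$$\Big\{\sum_{s\in I}\sum_{a=2,3}y_{sa}(W_{sa}-W_{s1}):\|y\|_\infty\le1\Big\}\subseteq H.$$

This set thus contains the ball of radius $\eta n/4$ in $H$. ∎

**Lemma 4 (Approximate null vectors).** *Let $Q\subset\mathbb R^k$ be a fixed compact convex set. Suppose a measurable $\varphi:\mathbb R^k\to Q$ satisfies*

$$\mathbb E\langle h,\varphi(h)\rangle>\big(\mathbb E\|\varphi(h)\|^2\big)^{1/2} \tag{10}$$

*for a standard Gaussian $h$. Then there is a random $x$, with $x_s\in Q$ on $I$ and $x_s=0$ elsewhere, such that $\|Zx\|=o(n)$.*

*Proof.* By the minimax theorem, with $x$ ranging over the stated set,

$$\min_x\|Zx\|_1=-\min_{V\in[-1,1]^n}\max_xV^\top(-Z)x.$$

Apply Lemma 1 with $u=V$. After renaming the Gaussian vectors, the comparison objective is $(\|V\|\langle h,x\rangle+\|x\|\langle g,V\rangle)/\sqrt n$. At $x_s=\varphi(h_s)$, it is at least

$$\|V\|\big(\langle h,x\rangle-\|x\|\|g\|\big)/\sqrt n.$$

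By (10) and the law of large numbers, this is w.h.p. nonnegative for all $V$. Hence $\mathbb E\min_x\|Zx\|_1/\sqrt n=o(n)$.

Now apply Lemma 2 to $\ell_j(x)=|(Zx)_j|/\sqrt n$. These functions are independent, and have bounded fourth moments because $\|x\|=O(\sqrt n)$. The minimizer satisfies $\mathbb E\|Zx\|^2=o(n^2)$. ∎

**Lemma 5 (The optimal expert).** *Let $I$ be the set of states at which the largest reward exceeds the second largest by more than $n^{-1/3}$. Then $|I|=n-o(n)$, and w.h.p. $\pi^E(s)=\arg\max_ar(s,a)$ on $I$. Moreover,*

$$\max_s|nd^E(s)-1|=o(1). \tag{11}$$

*Equation (11) also holds for the expert of Section 4.*

*Proof.* The reward gap at a state is at most $\tau$ with probability at most $k\tau$. This gives $|I|=n-o(n)$.

Write $\mathrm{sp}$ for maximum minus minimum, and $(Tu)(s,a)=\langle T_{sa},u\rangle$. The minimum of two independent $\mathrm{Exp}(1)$ variables has mean $1/2$. By Bernstein's inequality and a union bound, w.h.p. all pairs of rows are within $3/4$ in total variation. Thus $\mathrm{sp}(Tu)\le\frac34\mathrm{sp}(u)$ for all $u$.

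Let $r_*(s)=\max_ar(s,a)$. This vector is independent of $T$, so Bernstein's inequality also gives $\mathrm{sp}(Tr_*)=O(\sqrt{\log n/n})$ w.h.p. The Bellman equation for the optimal value $V^*$ gives $\mathrm{sp}(V^*-r_*)\le\mathrm{sp}(TV^*)$. Therefore

$$\mathrm{sp}(TV^*)\le\mathrm{sp}(Tr_*)+\tfrac34\mathrm{sp}(TV^*),$$

and so $\mathrm{sp}(TV^*)<n^{-1/3}$ w.h.p. This identifies $\pi^E$ on $I$.

Let $v=nd^E$, and let $W_E$ consist of the expert's columns of $W$. Equation (2) reads $v-\mathbf 1=\gamma W_Ev/n$. By (9), $\|v-\mathbf 1\|=O(1)$, and hence $\|v-\mathbf 1_I\|=o(\sqrt n)$. Using (9) once more,

$$\Big\|v-\mathbf 1-\frac\gamma n\,\Pi\sum_{s\in I}Z_{s\pi^E(s)}\Big\|=o(1).$$

W.h.p. the columns in this sum are those selected by $r$ alone, which is independent of $Z$. Bernstein's inequality and a union bound over coordinates give (11). For the expert of Section 4, the same argument applies with $I$ equal to all states. ∎

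**Lemma 6 (The gain from randomizing).** *Let $h$ be standard Gaussian in $\mathbb R^k$, and let $\Delta_k$ be the probability simplex. For every $\tau\ge0$,*

$$\mathbb E\max_{\lambda\in\Delta_k}\Big[\langle h,\lambda\rangle+\frac\tau2(1-\|\lambda\|^2)\Big]\le M_k\Big(1+\frac{\tau^2}{12}\Big).$$

*Proof.* The case $\tau=0$ is immediate. For $\tau>0$, let

$$\psi(\tau)=\max\Big\{\langle h,y\rangle-\tfrac12\|y\|^2:\ y\ge0,\ \sum_ay_a=\tau\Big\}.$$

The maximizer is $y_a=(h_a-t)_+$, where $t$ is determined by the constraint. Let $\nu$ be the number of its positive coordinates. Then $\psi(0)=0$, $\psi'=t$, $\psi'(0+)=\max_ah_a$, and $\psi''=-1/\nu$ almost everywhere.

As a function of $h$, the maximizer is a projection onto a convex set. It is therefore Lipschitz, and its divergence is $\nu-1$ almost everywhere. Gaussian integration by parts gives

$$\mathbb E[\nu-1]=\mathbb E\langle h,y\rangle\le\tau M_k.$$

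Since $1-1/\nu\le(\nu-1)/2$ for positive integers, $\mathbb E\psi''\le-1+\tau M_k/2$. Integrating twice gives $\mathbb E\psi(\tau)\le M_k\tau-\tau^2/2+M_k\tau^3/12$. Substitute $y=\tau\lambda$, divide by $\tau$, and add $\tau/2$. ∎

### A.2. Proof of Theorem 1

**(i)⇔(ii).** Since $d^E>0$, equation (3) shows that another matching policy exists exactly when

$$\sum_s\sum_{a\ne\pi^E(s)}y_{sa}\big(T_{sa}-T_{s\pi^E(s)}\big)=0 \tag{12}$$

has a nonzero solution $y\ge0$. Indeed, any such solution can be scaled down to give a policy. By Gordan's theorem, there is no such solution if and only if (ii) holds.

**(ii)⇔(iii).** Given $V$, set $R(s)=V(s)-\gamma\max_a\langle T_{sa},V\rangle$. Then $V$ is the optimal value function for $R$, and $\pi^E$ is its only greedy policy. Conversely, under (iii), the projection onto $H$ of the optimal value function satisfies (ii), because a tie would give a second optimal policy.

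**(i)⇔(iv).** Every matching policy $\pi$ satisfies

$$\mathrm{D_{KL}}(d^{\pi_\alpha}\|d^E)+\alpha\Omega(\pi_\alpha)\le\alpha\Omega(\pi). \tag{13}$$

By compactness and continuity, SMODICE limits exist, match the expert, and minimize $\Omega$ among matching policies. Thus (i) implies (iv).

Conversely, if $\pi\ne\pi^E$ matches, then so does $(1-t)\pi^E+t\pi$, by (3). Its penalty is $\Omega(\pi^E)+\mathrm{err}(\pi)\,t\log t+O(t)$. This is below $\Omega(\pi^E)$ for small $t>0$, so $\pi^E$ is not a SMODICE limit. ∎

### A.3. Proof of Theorem 2

Let $N_s\subset H$ be the open cone of vectors satisfying the inequalities of Theorem 1(ii) at state $s$. These cones are independent. Each is the open normal cone at a uniformly random vertex of the original $P_s$, multiplied by a random sign. We need the probability that they intersect.

Fix $1\le i\le n$ and faces $F_s\subseteq P_s$ for $s>i$. Let $U\subseteq H$ be the subspace orthogonal to all directions in these faces, and put $j=n-1-\sum_{s>i}\dim F_s$. General position gives $\dim U=\max(j,0)$. We prove by induction on $i$ that

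$$\Pr[N_1\cap\dots\cap N_i\cap U\ne\emptyset]=f_i(j):=\Pr\big[\mathrm{Bin}(i-1,\tfrac12)+\mathrm{Bin}(i,1-\tfrac2k)\le j-1\big].$$

The theorem is the case $i=n$.

**Small dimensions.** If $j\le0$, both sides vanish. If $j=1$, then $U$ is spanned by a vector $w$ which, by general position, is orthogonal to no edge of $P_1,\dots,P_i$. Each of $w$ and $-w$ lies in all the cones with probability $k^{-i}$, and these events are disjoint. The total is $2k^{-i}=f_i(1)$.

**Inductive step.** Let $j\ge2$, and let $L$ be the direction space of $P_i$. By general position, the orthogonal projection from $U$ to $L$ is surjective. For $i=1$, the probability is therefore $1=f_1(j)$.

For $i\ge2$, condition on $\Gamma=N_1\cap\dots\cap N_{i-1}\cap U$. If $\Gamma$ is nonempty, its projection $\bar\Gamma$ is an open convex cone in $L$. It equals $L$ exactly when it contains the origin, that is, when $\Gamma$ meets $L^\perp$.

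Suppose $k\ge3$. The outer normals $w_e$ of the $k$ edges divide the plane $L$ into $k$ open sectors, one for each vertex. These normals do not all lie in an open half-plane. So a nonempty $\bar\Gamma$ meets exactly

$$1+\#\{e:w_e\in\bar\Gamma\}-\mathbf 1[\bar\Gamma=L]$$

sectors. Reflection replaces $w_e$ by $-w_e$. Writing $e^\perp$ for the hyperplane orthogonal to the edge $e$, we have

$$\mathbf 1[w_e\in\bar\Gamma]+\mathbf 1[-w_e\in\bar\Gamma]=\mathbf 1[\Gamma\cap e^\perp\ne\emptyset]+\mathbf 1[\bar\Gamma=L].$$

Averaging over the sign and the vertex, the conditional probability that $N_i$ meets $\Gamma$ is

$$\frac1k\mathbf 1[\Gamma\ne\emptyset]+\frac1{2k}\sum_e\mathbf 1[\Gamma\cap e^\perp\ne\emptyset]+\Big(\frac12-\frac1k\Big)\mathbf 1[\Gamma\cap L^\perp\ne\emptyset].$$

Apply the induction hypothesis with $F_i$ equal to a vertex, an edge, and $P_i$, respectively. The expectation is

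$$\tfrac1kf_{i-1}(j)+\tfrac12f_{i-1}(j-1)+\big(\tfrac12-\tfrac1k\big)f_{i-1}(j-2).$$

For $k=2$, a nonempty $\bar\Gamma$ meets $1+\mathbf 1[\bar\Gamma=L]$ of the two open half-lines, which gives the same expression. The three coefficients are the probabilities that $\mathrm{Bin}(1,\frac12)+\mathrm{Bin}(1,1-\frac2k)$ equals $0$, $1$, and $2$. Hence the expression equals $f_i(j)$. ∎

### A.4. Proof of Theorem 3

Let $C\ne\{0\}$ be a pointed polyhedral cone, and let $g_1,g_2,\dots$ be independent standard Gaussian vectors. Define $D(C)$ as the least $j\ge0$ such that $C\cap g_1^\perp\cap\dots\cap g_{j+1}^\perp=\{0\}$. We use three facts about the conic intrinsic volumes $v_j(C)$ (Amelunxen et al., 2014, Section 5):

- $\Pr[D(C)\le j]=2(v_j+v_{j-2}+\cdots)$, by the Crofton and Gauss–Bonnet formulas;
- the polynomial $\sum_jv_jz^j$ is multiplicative under Cartesian products of cones;
- $\delta(C)=\sum_jjv_j$.

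The first fact gives $2v_j=\Pr[D(C)=j]+\Pr[D(C)=j-1]$. Therefore

$$\sum_jv_j(C)z^j=\frac{1+z}2\,\mathbb Ez^{D(C)},\qquad\delta(C)=\frac12+\mathbb ED(C). \tag{14}$$

Condition on the expert, and let $C^s$ be the cone generated by the vectors $u_{sa}-u_{s\pi^E(s)}$. It is pointed because $u_{s\pi^E(s)}$ is a vertex. By (12), the expert is identifiable exactly when the kernel of $[G_1\cdots G_n]$ meets $\prod_sC^s$ only at zero. In an orthonormal basis of $H$, this matrix has $n-1$ independent Gaussian rows. The probability is thus $\Pr[D(\prod_sC^s)\le n-2]$.

By multiplicativity and (14), $D(\prod_sC^s)$ has the law of the independent sum $\mathrm{Bin}(n-1,\frac12)+\sum_sD(C^s)$. Almost surely, $D(C^s)\le j$ exactly when the expert's vertex remains a vertex after Gaussian projection to $\mathbb R^{j+1}$. Averaging over the expert proves the formula.

A projection to a line has two vertices, so $\Pr[D_s=0]=2/k$. Hence $D_s$ stochastically dominates $\mathrm{Bin}(1,1-2/k)$, which proves the inequality. Moreover, $\Pr[D_s\ge2]>0$ exactly when $\dim Q_s\ge3$. This proves the equality case and, with (14) applied to the regular simplex, proves (7). For a fixed tetrahedron, the $D_s$ are bounded and i.i.d. with mean above $1/2$, so Hoeffding's inequality gives the exponential bound. ∎

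### A.5. Proof of Theorem 4

Condition on the rewards, and relabel the actions so that action 1 has the largest reward at every state. The set $I$ of Lemma 5 is now deterministic, and the law of $Z$ is unchanged.

**Part (a): an approximate certificate.** Let $\eta=0.04$ and $\mathcal V=H\cap[-K,K]^n$, for a large constant $K$. For $s\in I$, define

$$\ell_s(V)=\sum_{a\ne1}\Big(\eta+\frac{\langle V,Z_{sa}-Z_{s1}\rangle}{\sqrt n}\Big)_+ .$$

Let $\mathcal X$ be the set of $x$ supported on $I$ with $x_s\in C_k$ and all $x_{sa}\le1$. By the minimax theorem,

$$-\min_{V\in\mathcal V}\sum_{s\in I}\ell_s(V)=\min_{x\in\mathcal X}\max_{V\in\mathcal V}\Big[-\frac{V^\top Zx}{\sqrt n}-\eta\sum_{s}\sum_{a\ne1}x_{sa}\Big].$$

Apply Lemma 1 with $u=x$. In the comparison problem, choose $V$ by clipping the entries of $g$ to $[-K/2,K/2]$ and applying $\Pi$. For any fixed $\varepsilon>0$ and large enough $K$, the law of large numbers gives w.h.p.

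$$\langle g,V\rangle\ge(1-\varepsilon)n,\qquad\|V\|\le\sqrt n. \tag{15}$$

Take $\varepsilon=0.01$. By (7), the projection of $-h$ onto $\prod_{s\in I}C_k$ has norm at most $0.92\sqrt n$ w.h.p. Thus $\langle h,x\rangle\ge-0.92\sqrt n\|x\|$ on $\mathcal X$. Also, $\sum_s\sum_{a\ne1}x_{sa}\le\sqrt{2n}\|x\|$. The comparison objective is therefore at least

$$\sqrt n\|x\|\big(0.99-0.92-0.04\sqrt2\big)\ge0.$$

Hence $\mathbb E\min_V\sum_s\ell_s(V)=o(n)$. By Lemma 2, a minimizer $\hat V$ satisfies $\sum_{s\in I}\ell_s(\hat V)^2=o(n)$.

For all $s$ and all $a\ne\pi^E(s)$, define the margins $m_{sa}=\langle\hat V,Z_{s\pi^E(s)}-Z_{sa}\rangle/\sqrt n$. The vector $\hat V$ is independent of the columns at states outside $I$, so

$$\mathbb E\sum_{s\notin I}\sum_a\langle\hat V,Z_{sa}\rangle^2/n=O(n-|I|)=o(n).$$

Since $\pi^E=1$ on $I$ w.h.p., we conclude that $\|(\eta-m)_+\|=o(\sqrt n)$.

**Part (a): stability.** Let $x$ be balanced, with $x_{sa}\ge0$ for $a\ne\pi^E(s)$. Summing over these pairs and using $\eta\le m_{sa}+(\eta-m_{sa})_+$,

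$$\frac\eta2\|x\|_1\le-\frac{\hat V^\top Zx}{\sqrt n}+\|(\eta-m)_+\|\,\|x\|\le K\|\Pi Zx\|+o(\sqrt n)\|x\|.$$

If $\|x\|_1>\rho\sqrt n\|x\|$, this gives $\|\Pi Zx\|\ge c\sqrt n\|x\|$. Otherwise, Lemma 3(a) gives the same conclusion. By (9) and Cauchy–Schwarz, w.h.p. all such $x$ satisfy

$$\|Wx\|\ge c\|x\|_1. \tag{16}$$

Given a policy $\pi$, take $x_{sa}=d^\pi(s)(\pi(a\mid s)-\pi^E(a\mid s))$, so that $\|x\|_1=2\,\mathrm{err}(\pi)$. Let $\Delta=d^\pi-d^E$. Subtracting the two instances of (2) gives $n\Delta/\gamma=Wx+W_E\Delta$. Hence $\|Wx\|\le3n\|\Delta\|$ for large $n$, and (16) proves (a).

**Part (b): a matching policy.** The map $\varphi=\mathrm{proj}_{C_k}$ satisfies

$$\mathbb E\langle h,\varphi(h)\rangle=\mathbb E\|\varphi(h)\|^2=\delta(C_k)>1,$$

so (10) holds. Clip its coordinates $a\ne1$ to $[\zeta,1/\zeta]$, and adjust the first coordinate to keep the sum zero. By dominated convergence, (10) persists for a small constant $\zeta>0$.

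Lemma 4 and (9) now give a balanced $x$ supported on $I$, with non-expert coordinates in $[\zeta,1/\zeta]$ there, and with $\|Wx\|=o(n)$. By Lemma 3(b), a balanced correction of $\ell_\infty$ norm $o(1)$ makes $Wx=0$. The non-expert coordinates then lie in $[\zeta/2,2/\zeta]$. Define

$$\pi^\sharp(a\mid s)=\frac{\zeta}{8k}\cdot\frac{x_{sa}}{nd^E(s)}\qquad(s\in I,\ a\ne1),$$

and give all remaining probability to the expert's action. By (11), the displayed probabilities lie in $[c,1/(2k)]$. By (3), $\pi^\sharp$ matches the expert.

**Part (b): consequences for SMODICE.** For uniform $\pi_b$, the quantity $\log k-\Omega(\pi)$ is the conditional entropy of the action given the state. This entropy is bounded below by a positive constant for $\pi^\sharp$, and hence for every $\pi_\alpha$, by (13). Fano's inequality gives $\mathrm{err}(\pi_\alpha)\ge c_1$ for a constant $c_1>0$. The same bound holds for any SMODICE limit $\pi$.

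Such a limit matches the expert, so

$$J(\pi^E)-J(\pi)=\sum_{s,a}d^E(s)\pi(a\mid s)\big(r(s,\pi^E(s))-r(s,a)\big).$$

States outside $I$ contribute $o(1)$, and all other terms are nonnegative. Let $\tau=c_1/(2k)$. By (11), the states with reward gap at most $\tau$ have total occupancy at most $c_1/2+o(1)$. Thus disagreements of total mass at least $c_1/2-o(1)$ each cost at least $\tau$, and the loss is at least $\tau c_1/2-o(1)$. ∎

### A.6. Proof of Theorem 5

Regard the expert's row as an additional action $0$, and apply the lemmas with $k+1$ columns per state. To a policy $\pi$, associate the balanced vectors

$$x_s=(-1,\pi(\cdot\mid s)),\qquad\tilde x_s=nd^E(s)\,x_s.$$

As in (3), $\pi$ matches the expert exactly when $W\tilde x=0$. By (9) and (11),

$$\sup_\pi\|W\tilde x-\Pi Zx\|=o(n). \tag{17}$$

**Eight actions suffice.** Let $\varphi(h)=(-1,e_{a^*})$, where $a^*$ maximizes $h_a$ over $1\le a\le k$. By (8),

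$$\mathbb E\langle h,\varphi(h)\rangle=M_k>\sqrt2=\|\varphi(h)\|.$$

Condition (10) persists when $e_{a^*}$ is mixed with a small amount of the uniform distribution. Lemma 4 and (17) give a policy $\pi$ with all probabilities at least $c$ and with $\|W\tilde x\|=o(n)$.

Lemma 3(b) gives a balanced $x'$, supported on actions $1,2,3$, with $Wx'=-W\tilde x$ and $\|x'\|_\infty=o(1)$. Then $\pi(a\mid s)+x'_{sa}/(nd^E(s))$ is w.h.p. a policy, and it matches exactly.

**Seven actions do not.** Adding actions only enlarges the set of achievable occupancies, so take $k=7$ and $M=M_7\le1.3522$. With $\mathcal V$ as in Section A.5, let

$$\Phi=\min_\pi\max_{V\in\mathcal V}\frac{V^\top Zx}{\sqrt n}\le K\min_\pi\|\Pi Zx\|.$$

By (17), it suffices to show that $\Phi\ge cn$ w.h.p.

For a policy, put $q=1-\frac1n\sum_s\|\pi(\cdot\mid s)\|^2\in[0,1]$, so that $\|x\|^2=n(2-q)$. Let $h$ be standard Gaussian. The coordinates of action $0$ contribute $o(n)$ to $\langle h,x\rangle$. Lemma 6 and the law of large numbers therefore give

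$$-\frac{\langle h,x\rangle}n+\frac{\tau q}2\le M\Big(1+\frac{\tau^2}{12}\Big)+o(1).$$

This holds uniformly over policies. It also holds uniformly over $\tau\in[0,3/M]$, because the maximum in Lemma 6 is $\frac12$-Lipschitz in $\tau$. Taking $\tau=3q/M$,

$$-\frac{\langle h,x\rangle}n\le M-\frac{3q^2}{4M}+o(1)\le1.3522-0.5546\,q^2+o(1).$$

Apply Lemma 1 with $u=x$, and use the vector $V$ of (15). This yields

$$\frac{\mathbb E\Phi}n\ge\min_{q\in[0,1]}\chi(q)-1.3522-\sqrt2\,\varepsilon-o(1),\qquad\chi(q)=\sqrt{2-q}+0.5546\,q^2 .$$

On $[0,1]$ we have $\chi''\ge0.85$. Also, $\chi(0.35)>1.35246$ and $|\chi'(0.35)|<0.0011$. Strong convexity gives

$$\min_{[0,1]}\chi>1.35246-\frac{0.0011^2}{1.7}>1.3524.$$

Choosing $\varepsilon=10^{-4}$, we obtain $\mathbb E\Phi\ge cn$ for large $n$.

Finally, $\Phi$ is an $O(\sqrt n)$-Lipschitz function of $Z$ in the Frobenius norm. The Poincaré inequality for independent $\mathrm{Exp}(1)$ variables, $\mathrm{Var}f\le4\,\mathbb E\|\nabla f\|^2$, gives $\mathrm{Var}\,\Phi=O(n)$. By Chebyshev's inequality, $\Phi\ge cn/2$ w.h.p. ∎
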